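# Search Depth of Unbounded Best-First Minimax under Independent Random Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

This article is about Unbounded Best-First Minimax, a game search algorithm that has no depth limit.

With the completion technique, this algorithm is known to solve every finite game. However, completion has no effect until the search meets a terminal state, and the completeness theorem does not tell us when that typically happens. How deep does the algorithm go in $n$ iterations?

We answer this question for trees with constant branching factor $b\ge2$, alternating players, and evaluations drawn independently from one continuous distribution. Almost surely, the depth reached is asymptotic to $\gamma_b(\ln n)^2$, with an explicit constant $\gamma_b>1$. For example, $\gamma_2=(7+\sqrt7)/3$. Thus, in a game of length $d$, completion first acts after $\exp\big((1+o(1))\sqrt{d/\gamma_b}\big)$ iterations.

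Finally, we show that on the infinite tree the value of the root almost surely does not converge, and we compute its lower and upper limits.

## 1 Introduction

Unbounded Best-First Minimax [Korf and Chickering, 1996] repeatedly expands the leaf at the end of the principal variation. Together with its variant Descent Minimax, it is the basis of a successful approach to learning games without knowledge [Cohen-Solal, 2020].

Cohen-Solal [2026] proved that the completion technique makes both algorithms complete: they resolve a game with state set $\mathcal S$ in at most $2|\mathcal S|$ iterations. That article also makes two qualitative observations. Unbounded Minimax can look far ahead along promising lines, and Descent is much more strongly biased towards depth.

These observations raise a quantitative question. Descent reaches the end of the game by construction. Unbounded Minimax returns to the root after each expansion, and either player may then abandon the current line. How many iterations does it need to reach a given depth? The answer determines when completion starts to matter, because every resolved state owes its resolution to terminal states.

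We answer the question for a uniform tree with independent and identically distributed evaluations, which is the simplest model of an uninformative evaluation function. The time needed to reach depth $d$ turns out to be exponential in $\sqrt d$, and we determine the constant in the exponent. Equivalently, $n$ iterations reach depth $(\gamma_b+o(1))(\ln n)^2$. The constant exceeds $1$ for every branching factor $b$. By comparison, a fixed-depth Alpha-Beta search with $n$ expansions cannot exceed depth $2\log_b n+O(1)$.

The reason is that the algorithm tunes itself to a critical point. Each state is in effect searched within a window of values. Along every infinite line of expanded states, these windows converge to one deterministic interval, and the cost of a search diverges as its window approaches that interval.

Section 2 reviews related work. Section 3 defines the model and Section 4 recalls the algorithms. In Section 5, we describe the search by means of windows. In Section 6, we determine its depth and the behavior of its root value (the proofs are in the Appendix). Section 7 gives the consequences for completion and Descent.

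## 2 Related Work

Uniform trees with independent leaf values are the classical setting for the analysis of Alpha-Beta [Knuth and Moore, 1975; Pearl, 1982]. Its cost is exponential in the depth $d$, and is at least $b^{\lfloor d/2\rfloor}$ in every case. For continuous leaf values, the minimax value at even depths converges in probability to a fixed quantile [Pearl, 1980]. These results concern searches whose depth is chosen in advance.

Korf and Chickering [1996] introduced best-first minimax and tested it on incremental random trees and on Othello. Their recursive implementation searches a child until its value leaves an interval $(\alpha,\beta)$, and we borrow this idea. Their interval changes from one call to the next. We assign to each state a single window that accounts for all the calls and is independent of the subtree of that state.

The completion technique is due to Cohen-Solal [2020]. It has been studied experimentally [Cohen-Solal and Cazenave, 2025] and through the worst-case bound recalled above [Cohen-Solal, 2026]. Expected running times are known for single-agent greedy best-first search with noisy heuristics [Asai, 2026]. We know of no earlier asymptotic law for the depth of best-first minimax under random evaluations.

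With only one player, our process is invasion percolation on a tree [Nickel and Wilkinson, 1983; Angel et al., 2008]. That process is a standard example of self-organized criticality, and it inspired our approach. It tunes itself to the percolation threshold, and its depth after $n$ steps is of order $\sqrt n$. With two players, both ends of an interval are tuned, and the depth is only polylogarithmic.

Lastly, our fixed-point equations are of the kind met in games on Galton–Watson trees [Holroyd and Martin, 2021]. Karmakar et al. [2023] study a game on the $b$-ary tree with traps and targets of densities $p$ and $q$. They show that draws have probability zero exactly when $(1-p-q)(1-q)^{b-1}\le(b+1)^{b-1}/b^b$. Our constant $p_*$ is their threshold for $p=q$. They study the outcome of optimal play, and our proofs do not rely on their result.

## 3 Random Game Trees and Search Depth

### 3.1 Random Game Tree

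**Definition 1.** Let $b\ge2$. The *random game tree* is the infinite tree with root $o$ in which every state has $b$ children. States of even depth are max states and the others are min states. The evaluations $f(s)$ of the states are independent and uniform on $(0,1)$.

The search only compares evaluations. Any other continuous distribution therefore gives the same process, with values read as quantiles. Almost surely there are no ties. Finite games are obtained in Section 7 by cutting the tree.

### 3.2 Search Depth

**Definition 2.** $D_n$ is the largest depth of a state expanded during the first $n$ iterations of Unbounded Minimax from $o$. We set $T_d=\min\{n: D_n\ge d\}$.

Note that $T_d$ is finite, since each iteration expands a new state.

### 3.3 Other notations

Let $p_*$ be the unique solution in $(0,1/2)$ of
$$(1-2p)(1-p)^{b-1}=\frac{(b+1)^{b-1}}{b^b}.$$
We use the following constants, which depend only on $b$:
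$$r_*=1-2p_*,\qquad \xi=\frac{b(1-p_*)}{b+1},\qquad \kappa=\frac{b-1}{\xi},\qquad \delta=\frac\kappa2+\frac{b+1}{b\,r_*},$$
$$V=\frac{2\kappa}{\delta^2},\qquad H=\frac{8\kappa}{\delta^3},\qquad \gamma_b=\frac H{V^2}=\frac{b+1/r_*}{b-1}.$$
They satisfy $r_*b\,\xi^{b-1}=1$ and $\xi+r_*\xi^b=1-p_*$.

For $b=2$, we have $p_*=(3-\sqrt7)/4\approx0.089$ and $\gamma_2=(7+\sqrt7)/3\approx3.215$. In general $\gamma_b>1$. Moreover, $\gamma_b\to1$ as $b\to\infty$, because $p_*\le1-b^{-1/(b-1)}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. A *round* is two consecutive moves.

## 4 The Algorithms

### 4.1 Unbounded Best-First Minimax

The algorithm maintains a partial tree. A leaf $s$ has value $v(s)=f(s)$. An internal max (resp. min) state has the largest (resp. smallest) value of its children. An iteration follows best children from the root to a leaf, *expands* that leaf by adding its children, and updates the values.

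Completion marks as *resolved* the terminal states and the states whose outcome it deduces from them. It then avoids these states during selection. As long as the partial tree contains no terminal state, it changes nothing.

We write $v_k(s)$ for the value of $s$ after $k$ iterations of the search started at $s$. Thus $v_0(s)=f(s)$, and iteration $k+1$ expands a leaf whose evaluation is $v_k(s)$. In a search started at an ancestor of $s$, the iterations passing through $s$ are those of the search started at $s$, in the same order.

### 4.2 Descent

After an expansion, Descent continues from the best unresolved child. Its iteration ends only at a terminal or resolved state.

## 5 Searching in a Window

We now describe the tree built by Unbounded Minimax from the top down.

**Definition 3.** A *window* is an open interval $w=(\alpha,\beta)\subseteq(0,1)$, possibly empty. Let
$$\tau(s,w)=\inf\{k: v_k(s)\notin w\}.$$
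The *search of $s$ in $w$* consists of the first $\tau(s,w)$ iterations started at $s$. If it stops, it *fails low* when its final value is at most $\alpha$, and it *fails high* when that value is at least $\beta$.

The unrestricted search is the search of $o$ in $(0,1)$. Let $\Gamma(s,\beta)$ be the infimum of the values $v_k(s)$ up to and including the first one that is at least $\beta$. If there is no such value, the infimum is over all $k$.

**Definition 4.** Let $s$ be a max state with window $w=(\alpha,\beta)$. If $f(s)\in w$, each child $s'$ *inherits* the window
$$w_{s'}=\Big(\max\big\{\alpha,\ \max_{s''}\Gamma(s'',\beta)\big\},\ \beta\Big),$$
where $s''$ ranges over the siblings of $s'$. If $f(s)\notin w$, the children inherit the empty window. The definition for min states is symmetric under $f\mapsto1-f$. Further descendants inherit windows recursively.

Two properties follow directly from the definition:

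- *Independence.* The window inherited by a state depends only on evaluations outside its subtree.
- *Monotonicity.* Enlarging $w$ can only enlarge the inherited windows.

These windows describe the search exactly:

**Lemma 5.** Almost surely, the following holds for all $s$ and all $w$ with $f(s)\in w$. The search of $s$ in $w$ expands $s$ and then performs, in the subtree of each child $s'$, exactly the search of $s'$ in $w_{s'}$.

In particular, a state is expanded if and only if its evaluation lies in its inherited window.

## 6 Search Depth of Unbounded Minimax

We write $\langle q,p\rangle$ for the window $(q,1-p)$, and $r=1-p-q$ for its width. We set
$$x=q-p_*,\qquad y=p-p_*,\qquad |w|=\max(|x|,|y|).$$
The *critical window* is $w_*=\langle p_*,p_*\rangle$, so $|w|$ is the distance from $w$ to $w_*$. For small $t>0$, let
$$w_t=\langle p_*+t/2,\ p_*+t/2\rangle,\qquad \Omega_t=\{w:\max(x,y)\ge t/2\},\qquad \Omega=\bigcup_{t>0}\Omega_t .$$
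Every nonempty window that does not contain $w_t$ belongs to $\Omega_t$.

The probabilities of failing low and high are governed by the system
$$A+rB^b=1-p,\qquad B+rA^b=1-q,\qquad (A,B)\in[0,1]^2. \tag{1}$$
For a solution, we set $\lambda_1=rbA^{b-1}$, $\lambda_2=rbB^{b-1}$ and $\Delta=1-\lambda_1\lambda_2$. We first show that the critical window plays a special role in this system:

**Lemma 6.** Let $w=\langle q,p\rangle$, with $p,q,r\ge0$.

1. If $w\ne w_*$, then (1) has a solution with $\Delta>0$, and this solution extends continuously to nearby parameters.
2. On the closure of $\Omega$, the solution is unique and continuous. It equals $(\xi,\xi)$ at $w_*$. Elsewhere on this closure it is smooth, $\Delta>0$, and
$$\partial_qA=\frac{B^b+\lambda_2(1-A^b)}{\Delta}\ge0,\qquad \partial_qB=-(1-A^b)-\lambda_1\partial_qA\le0. \tag{2}$$
The derivatives in $p$ are symmetric.
3. Let $m=\frac12\ln(A/B)$. There is $\delta'>0$ such that, as $w\to w_*$ in $\Omega$,
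$$\Delta=\delta(x+y)+\delta'm^2+O(|w|^2+m^4),\qquad x-y=O(|m||w|+|m|^3). \tag{3}$$

On $\Omega$, let $g_1=b\,\partial_q(A^{b-1})$ and $g_2=b\,\partial_p(B^{b-1})$. By (2),
$$r_*g_i=(1+o(1))\,\kappa/\Delta\qquad\text{as }w\to w_*. \tag{4}$$
For a function $\varphi\ge0$ on windows, with $\varphi(\emptyset)=0$, define
$$P_1\varphi(w)=\lambda_1\varphi(w)+r\int_0^r(g_1\varphi)\langle q+j,p\rangle\,dj,$$
$$P_2\varphi(w)=\lambda_2\varphi(w)+r\int_0^r(g_2\varphi)\langle q,p+j\rangle\,dj.$$
We call $j$ a *jump*. We say that $\varphi$ is *monotone* if $w\subseteq w'$ implies $\varphi(w)\le\varphi(w')$. These operators give the mean evolution of the windows:

**Lemma 7.**

1. Let $(A,B)$ be any solution of (1) for a nonempty window $w$. In $w$, the search of a min state fails low with probability at most $A$, and that of a max state fails high with probability at most $B$.
2. Let $s$ be a max state with window $w\in\Omega$, and let $\varphi$ be monotone. Then $\mathbb E\sum_{s'}\varphi(w_{s'})\le P_1\varphi(w)$, where the sum is over the children of $s$. Moreover, $P_1\varphi$ is monotone and $P_1$ has total mass at most $b$. The same holds for min states with $P_2$.
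3. If every search in a window of $\Omega$ stops almost surely, then $\mathbb E\sum_{s'}\varphi(w_{s'})=P_i\varphi(w)$ in item 2, for every measurable $\varphi\ge0$.

We next bound the cost and the depth of a search whose window does not contain the critical one. In particular, the hypothesis of item 3 holds.

**Proposition 8.** For every $\varepsilon>0$, there is $c>0$ such that for all small $t$, all $w\in\Omega_t$ and all states $s$:

1. $\mathbb E\,\tau(s,w)\le e^{(V+\varepsilon)/t}$;
2. with probability at least $1-e^{-c/t}$, the search of $s$ in $w$ expands no state at distance $(H+\varepsilon)/t^2$ or more from $s$.

Both bounds are attained, with a probability that is not too small:

**Proposition 9.** For every $\varepsilon>0$, there is $c>0$ such that for all small $t$, each of the following events has probability at least $c\,t^{3/4}$:

1. $\tau(s,w_t)\ge e^{(V-\varepsilon)/t}$;
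2. the search of $s$ in $w_t$ expands a state at distance at least $(H-\varepsilon)/t^2$ from $s$.

We now reduce the unrestricted search to searches in windows of $\Omega_t$. We consider two kinds of *budget* $\theta(s)$. The first is a constant $M\ge1$. The second is the number of iterations that the search started at $s$ needs in order to expand a state at distance $d\ge1$ from $s$.

**Lemma 10.** Fix a budget, let $t\le r_*/2$, and suppose that $\eta=\mathbb P(\tau(o,w_t)\ge\theta(o))$ is positive. There is a random subtree containing $o$, whose states are called *wide*, with the following properties. Call *frontier states* the non-wide children of wide states.

1. Each frontier state $s$ has a window $w^*_s\in\Omega_t\cup\{\emptyset\}$. This window, and the event that $s$ is a frontier state, depend only on evaluations outside the subtree of $s$.
2. Each of the first $\theta(o)$ iterations either expands a wide state or belongs to the search of a frontier state $s$ in $w_s^*$.
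3. The expected number of wide states of depth $k$ is at most $\eta^{-1}(1-c_0\eta^2)^k$, where $c_0=r_*p_*^{b-2}/2$.

Together, these results give the depth of the search:

**Theorem 11.** On the random game tree with branching factor $b\ge2$, almost surely,
$$\lim_{n\to\infty}\frac{D_n}{(\ln n)^2}=\gamma_b\qquad\text{and}\qquad\lim_{d\to\infty}\frac{\ln T_d}{\sqrt d}=\frac1{\sqrt{\gamma_b}}.$$

The critical window can also be read from the value of the root:

**Theorem 12.** On the random game tree with branching factor $b\ge2$, almost surely, the inherited windows converge to $w_*$ along every infinite line of expanded states, and
$$\liminf_{n\to\infty}v_n(o)=p_*,\qquad \limsup_{n\to\infty}v_n(o)=1-p_*.$$

## 7 Consequences for Completion and Descent

We obtain a finite game of length $d$ by declaring the states of depth $d$ terminal. Their gains are arbitrary.

**Corollary 13.** Almost surely, as $d\to\infty$:

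1. Unbounded Minimax with completion resolves its first state after $\exp\big((1+o(1))\sqrt{d/\gamma_b}\big)$ iterations. Until then, it coincides with the algorithm without completion.
2. If terminal states are also evaluated by $f$, Unbounded Minimax without completion expands $\exp\big((1+o(1))\sqrt{d/\gamma_b}\big)$ states and is then blocked forever.

Descent, in contrast, meets a terminal state after $d$ expansions. The single decision to return to the root thus creates a superpolynomial but subexponential gap between the two algorithms.

Item 2 also measures how incomplete the basic algorithm is. A winning strategy for either player involves at least $b^{\lfloor d/2\rfloor}$ terminal states. When it becomes blocked, the algorithm has seen an exponentially small fraction of that number.

## 8 Conclusion

The completeness theorem guarantees that Unbounded Minimax with completion eventually solves a game. We have asked how soon it gets deep enough for completion to begin.

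On uniform trees with independent, identically distributed continuous evaluations, its depth after $n$ iterations is asymptotic to $\gamma_b(\ln n)^2$. On the infinite tree, its root value oscillates forever, with two explicit quantiles as lower and upper limits. Both facts come from the critical window that the algorithm selects without any parameter.

These results are asymptotic, and we give no rate of convergence. They do not cover transpositions or correlated evaluations, such as those of a trained network. They also concern the first resolved states, and leave open the time needed to resolve the root.

## References

- O. Angel, J. Goodman, F. den Hollander and G. Slade. Invasion percolation on regular trees. *Annals of Probability*, 36(2):420–466, 2008.
- M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456, 2026.
- Q. Cohen-Solal. Learning to play two-player perfect-information games without knowledge. arXiv:2008.01188, 2020.
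- Q. Cohen-Solal. Completeness of Unbounded Best-First Minimax and Descent Minimax. arXiv:2603.24572, 2026.
- Q. Cohen-Solal and T. Cazenave. On some improvements to Unbounded Minimax. arXiv:2505.04525, 2025.
- A. E. Holroyd and J. B. Martin. Galton–Watson games. *Random Structures & Algorithms*, 2021. arXiv:1904.04150.
- S. Karmakar, M. Podder, S. Roy and S. Sadhukhan. Phase transition in percolation games on rooted Galton–Watson trees. arXiv:2303.11402, 2023.
- D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6(4):293–326, 1975.
- R. E. Korf and D. M. Chickering. Best-first minimax search. *Artificial Intelligence*, 84:299–337, 1996.
- B. Nickel and D. Wilkinson. Invasion percolation on the Cayley tree: exact solution of a modified percolation model. *Physical Review Letters*, 51:71–74, 1983.
- J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14(2):113–138, 1980.
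- J. Pearl. The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Communications of the ACM*, 25(8):559–564, 1982.

## Appendix

This appendix contains the proofs, in the order of the statements. The map $f\mapsto1-f$ exchanges the players, exchanges $p$ and $q$, and preserves $w_t$ and $\Omega_t$. We therefore treat only max states whenever the two cases are symmetric. The first and second moment methods used below are standard tools for branching random walks.

### A.1 Windows

**Proof of Lemma 5.** Almost surely, the evaluations are distinct, and no evaluation in the subtree of a state equals $\inf_kv_k(s'')$ for a sibling $s''$ of that state. On this event, no such evaluation equals $\Gamma(s'',\beta)$, whatever $\beta$ is.

Let $s$ be a max state, $w=(\alpha,\beta)$, and $s'$ a child of $s$. Whenever $s'$ is selected, $v(s')=v(s)$. So iteration $k+1$ of $s'$ can be performed only if $v_0(s'),\dots,v_k(s')\in w$. Assume this, and let $u$ be the smallest of these values. We claim that iteration $k+1$ of $s'$ is performed if and only if every sibling fails low in $(u,\beta)$.

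Suppose that it is performed. When $s'$ was selected with value $u$, every sibling had a value below $u$. No sibling had previously reached $\beta$, since this would have stopped the search of $s$. Hence every sibling fails low in $(u,\beta)$.

Conversely, suppose that every sibling fails low in $(u,\beta)$ and that the iteration is never performed. Then $v(s')$ stays in $[u,\beta)$. A sibling is never selected once its value is below $u$, so it performs finitely many iterations and stays below $\beta$. Thus $v(s)$ stays in $w$ and the search never stops, although only finitely many iterations are available to it. This is a contradiction.

Finally, a sibling $s''$ fails low in $(u,\beta)$ if and only if $\Gamma(s'',\beta)<u$. So the iteration is performed exactly when $v_0(s'),\dots,v_k(s')\in w_{s'}$. ∎

**Proof of Lemma 6.** Let $h(z)=1-q-rz^b$ and $\Psi(z)=1-p-r\,h(z)^b$. The map $\Psi$ sends $[0,1]$ into itself, and the solutions of (1) are the pairs $(z,h(z))$ with $\Psi(z)=z$. Moreover,
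$$\Psi'(z)=r^2b^2\,(z\,h(z))^{b-1},$$
which equals $\lambda_1\lambda_2$ at a solution. If $r=0$, then $\Psi$ is constant and $\Delta=1$. Otherwise $z\,h(z)$ is strictly concave.

*Item 1.* At a fixed point equal to $0$ or $1$, we have $\Psi'=0$. It follows that the smallest and the largest fixed points both satisfy $\Psi'\le1$. Suppose that both satisfy $\Psi'=1$.

If they were distinct, strict concavity would give $\Psi'>1$ between them, which is impossible between two fixed points. So the fixed point is unique and interior, and $\Psi(z)-z$ changes sign there. This forces $\Psi''=0$, that is, $B=rbA^b$. Since $\lambda_1\lambda_2=1$, we also get $A=rbB^b$. Hence $A=B$, $p=q$, $\lambda_1=1$ and $A=b(1-p)/(b+1)$. These equations give $w=w_*$.

Therefore, if $w\ne w_*$, some fixed point has $\Psi'<1$. It persists under small changes of the parameters, since $\Psi$ is locally a contraction.

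*Item 2.* At $w_*$, the function $z\,h(z)$ is maximal at $\xi$. So $\Psi'<1$ except at $\xi$, and $\xi$ is the only fixed point.

Now consider any $w$ and any solution with $\lambda_1\lambda_2\ge1$. Set $Y=(rb)^{1/(b-1)}$, $\bar A=YA$ and $\bar B=YB$, so that $\bar A\bar B\ge1$. Define
$$F_1=\bar B+\bar A^b/b,\qquad F_2=\bar A+\bar B^b/b,\qquad N(z)=z+z^b/b.$$
By (1), $F_1=Y(1-q)$, $F_2=Y(1-p)$ and $F_1+F_2=N(Y)$.

With $a=1/(1-p_*)$, regard $\Phi=N(aF_1)-F_1-F_2$ as a function of $(\bar A,\bar B)\in(0,\infty)^2$. The point $(1,1)$ corresponds to $w_*$, and $\Phi(1,1)=0$. Since $a>1$ and $F_1>\bar B$,
$$\partial\Phi/\partial\bar B=a+a^bF_1^{b-1}-1-\bar B^{b-1}>0.$$
Along the curve $\bar B=1/\bar A$, the derivative of $\Phi$ with respect to $\bar A$ is $(\bar A^{b-1}-\bar A^{-2})\,\partial\Phi/\partial\bar B$, which has the sign of $\bar A-1$. Hence $\Phi>0$ on $\{\bar A\bar B\ge1\}$, except at $(1,1)$.

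So if $w\neq w_*$, then $Y<aF_1$, that is, $q<p_*$. By symmetry, $p<p_*$.

Consequently, on the closure of $\Omega$ minus $w_*$, every fixed point has $\Psi'<1$, and so there is only one. Continuity follows from uniqueness and compactness. Smoothness and (2) follow from the implicit function theorem.

*Item 3.* Write $A=ue^m$ and $B=ue^{-m}$. The sum and the difference of the equations (1) are
$$2u\cosh m+2ru^b\cosh(bm)=1+r,\qquad 2u\sinh m-2ru^b\sinh(bm)=x-y.$$
The first makes $u$ an analytic function of $(r,m^2)$ near $(r_*,0)$. At that point, $\partial u/\partial r=(1-2\xi^b)/4$ and $\partial u/\partial(m^2)<0$.

Now $\Delta=1-r^2b^2u^{2(b-1)}$ and $r=r_*-(x+y)$. This gives the first expansion, the coefficient of $x+y$ being $2/r_*+\kappa(1-2\xi^b)/2=\delta$. The second equation gives $x-y=2um(1-\sqrt{1-\Delta})+O(|m|^3)$, hence the second expansion. ∎

**Proof of Lemma 7.** Let $s$ be a max state with $f(s)\in w$. If it fails low within $k+1$ iterations, then all its children fail low in $w$ within $k$ iterations. If it fails high within $k+1$ iterations, then some child fails high in $w$ within $k$ iterations.

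By (1), $q+rA^b=1-B$ and $p+r(1-A^b)=B$. Induction on $k$, carried out together with the symmetric statements, gives the following bounds. A max state fails low with probability at most $1-B$ and high with probability at most $B$. A min state fails low with probability at most $A$ and high with probability at most $1-A$. This proves item 1. If the searches stop almost surely, all four bounds are equalities.

Let $\Gamma$ be the maximum of $\Gamma(s'',1-p)$ over the siblings of a given child, and let $q\le u<1-p$. The event that all siblings fail low in $\langle u,p\rangle$ contains $\{\Gamma<u\}$ and is contained in $\{\Gamma\le u\}$. Since $A$ is continuous,
$$\mathbb P(\Gamma\le u)\le A\langle u,p\rangle^{b-1},$$
with equality under the hypothesis of item 3. Moreover,
$$\mathbb E\sum_{s'}\varphi(w_{s'})=rb\,\mathbb E\,\varphi\langle\max(q,\Gamma),p\rangle.$$
The quantity $P_1\varphi(w)$ is the same expression with $\max(q,\Gamma)$ replaced by a variable whose distribution function on $[0,1-p)$ is $\mathbf 1_{u\ge q}\,A\langle u,p\rangle^{b-1}$. The remaining mass corresponds to the empty window.

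This gives the inequality, the equality case and the bound on the mass. Finally, both $r$ and this distribution function are nonincreasing in $q$ and $p$, so $P_1\varphi$ is monotone. ∎

### A.2 Upper Bounds

Fix $\varepsilon\in(0,1/4)$ and define
$$\nu(w)=\max\{x+y,\ (2-2\varepsilon)\max(x,y)\},\qquad \psi(x)=8\int_x^1(|z|+t)^{-3/2}dz.$$
On $\Omega_t$, we have $(1-\varepsilon)t\le\nu\le2|w|$ and $0\le\psi\le32\,t^{-1/2}$. Both parts of Proposition 8 follow from one estimate for a round.

**Lemma 14.** There are $\rho>0$ and $\Lambda\ge1$, depending only on $b$ and $\varepsilon$, with the following property. Let $G$ be nonincreasing, and consider on $\Omega_t$ the monotone function
$$\varphi(w)=\exp\big(G(\nu(w))+\Lambda\psi(x)+\Lambda\psi(y)\big).$$
Let $w\in\Omega_t$ and $\nu=\nu(w)$.

1. If $\nu>\rho$, then $P_1P_2\varphi(w)\le\big(1-(1-\varepsilon)\delta\min(\nu,2\rho)\big)\varphi(w)$.
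2. If $\nu\le\rho$, and $\sigma>0$ satisfies $G(\nu+j)\le G(\nu)-\sigma j$ for $0\le j\le\varepsilon\nu$, then
$$P_1P_2\varphi(w)\le\Big(1-(1-\varepsilon)\delta\nu+\frac{2(1+\varepsilon)\kappa}{\delta\nu\sigma}\Big)\varphi(w).$$

**Proof.** Call a jump from $w$ *short* if $j\le\varepsilon|w|$. Since $t\le2|w|$, a jump of size $j$ multiplies $\varphi$ by at most
$$\exp\big(-\Lambda|w|^{-3/2}\min(j,\varepsilon|w|)\big). \tag{5}$$
Let $J_i\,\varphi(w)$ be the contribution of short jumps to $P_i\varphi(w)$. The other jumps contribute at most $L\,\varphi(w)$, where $L=b\exp(-\varepsilon\Lambda|w|^{-1/2})$.

Let $R\le b$ be the larger of $\lambda_1(w)$ and the supremum of $P_2\varphi/\varphi$ over the windows reached from $w$ by a short jump. Then
$$P_1P_2\varphi(w)\le\big(1-\Delta+R(J_1+J_2)+2bL\big)\varphi(w). \tag{6}$$

*Near the critical window.* Here $o(\cdot)$ refers to $|w|\to0$, uniformly in $t$, $G$, $\sigma$ and $\Lambda\ge1$. We have $L=o(|w|)$. There are two cases.

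Suppose first that $\nu=x+y$. Then $x,y>0$ and $\nu\ge|w|$. By (3), $\Delta\ge(1-o(1))\delta\nu$, both at $w$ and after a short jump. By (4) and (5), $J_i=O(|w|^{1/2})$. Moreover, a jump of size $j$ increases $\nu$ by at least $j$. So under the hypothesis on $\sigma$,
$$J_i\le(1+o(1))\frac{\kappa}{\delta\nu\sigma}.$$

Suppose now that $\nu>x+y$. Then $|x-y|\ge2\varepsilon|w|$, and this difference is still at least $\varepsilon|w|$ after a short jump. Since $m\to0$, (3) gives $|m|^3\ge c|w|$ and then $\Delta\ge c|w|^{2/3}$, both at $w$ and after a short jump. By (4) and (5), $J_i=O(|w|^{5/6})=o(\Delta)$. In addition, $\Delta/\nu\to\infty$.

In both cases $J_i=o(1)$ without any hypothesis on $\sigma$, so $R=1+o(1)$. By (6), there is $\rho_1>0$ such that item 2 holds whenever $|w|\le\rho_1$. We can also require that $\Delta\ge(1-\varepsilon/2)\delta\nu$ there.

*Away from the critical window.* By Lemma 6 and compactness, we can choose $\rho\le\rho_1$ such that $\Delta\ge2\delta\rho$ when $|w|\ge\rho_1$. Then $\Delta\ge(1-\varepsilon/2)\delta\min(\nu,2\rho)$ on all of $\Omega$.

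On $\{|w|\ge\rho/2\}$, the quantity $\Delta$ is bounded below, and the $g_i$ are bounded along short jumps. By (5), $J_i$ and $L$ tend to $0$ uniformly on this set as $\Lambda\to\infty$. Choose $\Lambda$ so that the factor in (6) is at most $1-(1-\varepsilon/2)\Delta$ there. This proves item 1, because $\nu>\rho$ implies $|w|>\rho/2$. It also proves item 2 when $|w|>\rho_1$. ∎

**Proof of Proposition 8.** Let $s$ be a max state. Denote by $\varepsilon'$ the parameter in the statement. We apply Lemma 14 with an $\varepsilon$ that is small compared with $\varepsilon'$. Note that the nonempty windows inherited from a window of $\Omega_t$ remain in $\Omega_t$.

*Item 1.* Take $G(\nu)=K/\nu$ with $K=(1+\varepsilon)^2V/(1-2\varepsilon)$, and $\sigma=K/((1+\varepsilon)\nu^2)$. The factor in item 2 of Lemma 14 is then $1-\varepsilon\delta\nu$. So $P_1P_2\varphi\le(1-ct)\varphi$ on $\Omega_t$ for small $t$.

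Since $\varphi\ge1$ on nonempty windows, Lemma 7 shows that the expected number of states at distance $2i$ with a nonempty window is at most $(1-ct)^i\varphi(w)$. Every expanded state is one of these states or a child of one. Therefore
$$\mathbb E\,\tau(s,w)\le\frac{1+b}{ct}\exp\Big(\frac K{(1-\varepsilon)t}+O(t^{-1/2})\Big).$$
This is at most $e^{(V+\varepsilon')/t}$ when $\varepsilon$ and then $t$ are small enough.

*Item 2.* Let $\pi_n(w)$ be the probability that the search of a max state in $w$ expands a state at distance $2n$. This function is monotone. Lemma 5, independence and a union bound give $\pi_{n+1}\le P_1P_2\pi_n$.

Set $\delta_1=(1-\varepsilon)\delta$, $K'=2(1+\varepsilon)\sqrt{\kappa/\delta}$ and $n_0=\lceil1/\varepsilon\rceil$. Let $\varphi_n$ be the function of Lemma 14 associated with
$$G_n(\nu)=2\delta\rho n_0+K'\sqrt n-\delta_1n\min(\nu,2\rho).$$
We show by induction that $\pi_n\le\varphi_n$ on $\Omega_t$ for $n\ge n_0$. This holds for $n_0$, because $\varphi_{n_0}\ge1$.

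For the inductive step at $w$, we may assume $\varphi_{n+1}(w)<1$. This implies $\delta_1\nu>K'/\sqrt{n+1}$. If $\nu\le\rho$, we can take $\sigma=\delta_1n$, and then
$$\frac{2(1+\varepsilon)\kappa}{\delta\nu\sigma}\le\frac{K'\sqrt{n+1}}{2(1+\varepsilon)n}\le\frac{K'}{2\sqrt{n+1}}\le K'(\sqrt{n+1}-\sqrt n).$$
Whether or not $\nu\le\rho$, Lemma 14 and the inequality $1+z\le e^z$ thus give $P_1P_2\varphi_n(w)\le\varphi_{n+1}(w)$. This completes the induction.

Take $n=\lfloor(H+\varepsilon')/(2t^2)\rfloor$ and set $a=1+\varepsilon'/H$. Since $\nu\ge(1-\varepsilon)t$,
$$\ln\pi_n(w)\le-\frac{2V}t\Big((1-\varepsilon)^2a-(1+\varepsilon)\sqrt a-o(1)\Big).$$
As $a>1$, the bracket is bounded below by a positive constant when $\varepsilon$ and $t$ are small. ∎

### A.3 Lower Bounds

**Proof of Proposition 9.** By Proposition 8, the equality case of Lemma 7 applies. Let $s$ be a max state and fix $\zeta\in(0,1)$. By Stirling's formula, we can fix an integer $k$ such that
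$$(k^k/k!)^4\ge2e^{(4-\zeta)k}\qquad\text{and}\qquad e^{\zeta k}\ge2.$$

*Step 1: one block of rounds.* Let $z$ be small and let $n$ be an integer with $z^{-3/4}\le n\le4k/(\delta z)$. Set
$$\chi=\frac\kappa{\delta z},\qquad \ell=\frac{k^2}{n\chi}=O(z/n),\qquad Q=\{w: w_{z+2\ell}\subseteq w\subseteq w_z\}.$$
On $Q$, (3) gives $\Delta\ge\delta z/2$. By (2), $A$ and $B$ therefore vary by $O(\ell/z)=O(1/n)$ on $Q$. They are equal at $w_z$ by symmetry, so $m=O(1/n)$. Hence (3) and (4) give, uniformly on $Q$ as $z\to0$,
$$\Delta=\delta z+O(\ell+n^{-2}+z^2),\qquad n\Delta=n\delta z+o(1),\qquad r_*g_i=(1+o(1))\chi .$$

Give a max state the window $w_z$. Call a descendant at distance $2n$ *accepted* if its window is in $Q$, and let $\mu$ be the expected number of accepted descendants.

In the expansion of $(P_1P_2)^n$, keep only the terms in which $k$ rounds contain a single jump of $q$, $k$ other rounds contain a single jump of $p$, and the remaining rounds contain no jump. There are $(1+o(1))n^{2k}/k!^2$ choices of rounds. A round without a jump has weight $1-\Delta$, and a round with one jump has density $(1+o(1))\chi$. The jumps of each kind must sum to at most $\ell$, which defines a simplex of volume $\ell^k/k!$. Therefore
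$$\mu\ge(1-o(1))\frac{(n\chi\ell)^{2k}}{k!^4}e^{-n\delta z}\ge e^{(4-\zeta)k-n\delta z}. \tag{7}$$

We also need an upper bound. A state of either type with a window in $Q$ has, in expectation, at most $\lambda_1(w_z)+O(1/n)\le1+O(1/n)$ children with a window in $Q$. Hence, at any given distance up to $2n$,
$$\text{its expected number of descendants with a window in }Q\text{ is at most }C. \tag{8}$$

*Step 2: a sequence of blocks.* Fix $\omega\in\{2,\ 4-2\zeta\}$ and let $I_0=\lceil\log_2(1/t)\rceil$. Define blocks $(z_i,n_i)$, with associated $\ell_i$, $Q_i$ and $\mu_i$, by $z_0=t$, $z_{i+1}=z_i+2\ell_i$ and
$$n_i=\lceil t^{-3/4}\rceil\quad(i<I_0),\qquad n_i=\Big\lfloor\frac{\omega k}{\delta z_i}\Big\rfloor\quad(i\ge I_0).$$
We use the blocks $i<I$, where $I$ is the first index with $z_I\ge t/\zeta$. By (7), every $\mu_i$ is at least $2$, and $\mu_i\ge e^{(4-\zeta-\omega)k}$ for $i\ge I_0$.

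The first $I_0$ blocks have $\ell_i=O(t^{7/4})$, so $z_{I_0}\sim t$. Afterwards, $z_{i+1}-z_i\sim2k\delta^2z_i^2/(\kappa\omega)$. Comparing sums with integrals, we obtain, as $t\to0$,
$$I-I_0\sim\frac{\kappa\omega(1-\zeta)}{2k\delta^2\,t},\qquad 2\sum_{i<I}n_i\sim\frac{\kappa\omega^2(1-\zeta^2)}{2\delta^3\,t^2}. \tag{9}$$

Cut each line of length $2\sum_{i<I}n_i$ starting at $s$ into these blocks, and reset the window to $w_{z_i}$ at the start of block $i$. Call the last state of the line *good* if the line is accepted at the end of every block. Let $Z$ be the number of good states.

After an accepted block, a reset can only shrink the window. By monotonicity and Lemma 5, the search of $s$ in $w_t$ therefore expands the parent of every good state. Along a fixed line, different blocks depend on disjoint sets of evaluations, so $\mathbb EZ=\prod_{i<I}\mu_i$.

*Step 3: the second moment.* Consider two distinct good states whose last common ancestor $\hat s$ lies at one of the $2n_i$ levels of block $i$, the final level being counted in the next block. The line to $\hat s$ is accepted in all earlier blocks, and the window of $\hat s$ is in $Q_i$. By (8), the expected number of such states $\hat s$ at a given level is at most $C\prod_{j<i}\mu_j$.

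Replace by $w_{z_i}$ the windows of the two children of $\hat s$ that lead to the good states. By monotonicity, both continuations remain good. After this replacement, the condition on $\hat s$ and the two continuations depend on three disjoint sets of evaluations. By (8), each child has at most $C\prod_{j>i}\mu_j$ good continuations in expectation. Thus
$$\mathbb E[Z(Z-1)]\le C\sum_{i<I}n_i\prod_{j<i}\mu_j\prod_{j>i}\mu_j^2\le C(\mathbb EZ)^2\sum_{i<I}n_i2^{-i}\le Ct^{-3/4}(\mathbb EZ)^2 .$$
The last inequality uses $n_i=O(1/t)$ and $2^{-I_0}\le t$ for the blocks $i\ge I_0$.

By the Paley–Zygmund inequality, $\mathbb P(Z\ge\mathbb EZ/2)\ge c\,t^{3/4}$. On this event, $\tau(s,w_t)\ge\mathbb EZ/(2b)$, and a state at distance $2\sum_{i<I}n_i-1$ is expanded.

For $\omega=2$, (9) gives $t\ln\mathbb EZ\ge(1-\zeta/2)(1-\zeta)V-o(1)$. For $\omega=4-2\zeta$, it gives $2t^2\sum_{i<I}n_i\to(1-\zeta/2)^2(1-\zeta^2)H$. Taking $\zeta$ small proves both items. ∎

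### A.4 The Unrestricted Search

**Proof of Lemma 10.** Both kinds of budget have the following property.

(∗) During the first $\theta(s)$ iterations started at $s$, no child $s'$ completes $\theta(s')$ iterations.

Indeed, if $s'$ has performed $M$ iterations, then $s$ has performed at least $M+1$. If $s'$ expands a state at distance $d$ from itself, then the parent of that state, which is at distance $d$ from $s$, was expanded earlier.

Define $\Gamma^*(s,\beta)$ like $\Gamma(s,\beta)$, but using only the values $v_k(s)$ with $k<\theta(s)$. Thus $\Gamma^*\ge\Gamma$. Define windows $w^*_s$ as in Definition 4, with $\Gamma^*$ in place of $\Gamma$, starting from $w_o^*=(0,1)$. Call $s$ wide if $w^*_s\supseteq w_t$. Item 1 is immediate.

*Item 2.* Let $s$ be a max state with $w^*_s=(\alpha,\beta)$, and consider its first $\min\{\tau(s,w_s^*),\theta(s)\}$ iterations. Suppose that a child $s'$ is selected with value $u$. Then $u\in w_s^*$. Each sibling $s''$ has a value below $u$ and has never reached $\beta$. By (∗), it has performed fewer than $\theta(s'')$ iterations. So $\Gamma^*(s'',\beta)<u$, and $u\in w^*_{s'}$.

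Hence $s'$ performs at most $\min\{\tau(s',w^*_{s'}),\theta(s')\}$ iterations. Induction from the root gives item 2.

*Item 3.* Say that $(s,w)$ is *long* if $\tau(s,w)\ge\theta(s)$, and let $F(s,w)$ be the probability of this event for a fixed $w$. If $w\supseteq w_t$, then $\eta\le F(s,w)\le1$.

Fix a max state $s$ with a window $w\supseteq w_t$ whose upper end is $\beta$. Consider the following events:

- $E_{s'}$, for each child $s'$: the state $s'$ is wide and $(s',w_{s'}^*)$ is long.
- $E_0$: we have $f(s)\in w_t$, the first two children are long in $w_t$, and the other children have evaluations at most $p_*$.

We have $\mathbb P(E_0)\ge c_0\eta^2$.

Each of these events implies that $(s,w)$ is long. For $E_{s'}$, this follows from $w^*_{s'}\subseteq w_{s'}$, Lemma 5 and (∗). On $E_0$, the value of $s$ stays in $w_t$ until one of the first two children completes its budget, and (∗) applies again.

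These events are also pairwise disjoint. On $E_{s'}$, the number $\Gamma^*(s',\beta)$ is the minimum of finitely many values of $w^*_{s'}$. So it is strictly larger than $\Gamma^*(s'',\beta)$ for every sibling $s''$, and this can hold for only one child. On $E_0$, every child has a sibling $s''$ with $\Gamma^*(s'',\beta)\in w_t$, so no child is wide.

Since $w^*_{s'}$ is independent of the subtree of $s'$, it follows that
$$\mathbb E\sum_{s'\text{ wide}}F(s',w^*_{s'})\le F(s,w)-c_0\eta^2\le(1-c_0\eta^2)F(s,w).$$
By iteration, the sum of $F(s,w_s^*)$ over the wide states of depth $k$ has expectation at most $(1-c_0\eta^2)^k$. Each term is at least $\eta$, which gives item 3. ∎

**Proof of Theorem 11.** Fix a small $\varepsilon>0$. In Lemma 10, the expected number of wide states is at most $1/(c_0\eta^3)$. The expected number of frontier states is at most $b$ times this bound.

First take the budget defined by a distance $d$, so that $\theta(o)=T_d$. Set $t=\sqrt{(H-\varepsilon)/d}$. Proposition 9 gives $\eta\ge c\,t^{3/4}$. By Lemma 10 and Proposition 8,
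$$\mathbb E\,T_d\le Ct^{-9/4}e^{(V+\varepsilon)/t}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\ln T_d\le(V+2\varepsilon)/t$ for all large $d$. Letting $\varepsilon\to0$, we get
$$\limsup_{d\to\infty}\frac{\ln T_d}{\sqrt d}\le\frac V{\sqrt H}=\frac1{\sqrt{\gamma_b}}. \tag{10}$$

Now take the constant budget $M=2^j$, and set $t=(V-\varepsilon)/\ln M$. Again $\eta\ge c\,t^{3/4}$ by Proposition 9. Let $k=\lceil t^{-7/4}\rceil$.

Suppose that $D_M\ge k+(H+\varepsilon)/t^2$. Then either some state of depth $k$ is wide, or the search of some frontier state expands a state at distance at least $(H+\varepsilon)/t^2$ from it. By Lemma 10 and Proposition 8, this has probability at most
$$Ct^{-3/4}\exp(-c\,t^{-1/4})+Ct^{-9/4}e^{-c/t}.$$
This bound is summable in $j$. Moreover, $k=o(t^{-2})$, the sequence $D_n$ is nondecreasing, and $\ln2^{j+1}/\ln2^j\to1$. Letting $\varepsilon\to0$, we get, almost surely,
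$$\limsup_{n\to\infty}\frac{D_n}{(\ln n)^2}\le\frac H{V^2}=\gamma_b. \tag{11}$$

The two matching lower bounds follow from (11) with $D_{T_d}=d$, and from (10) with $n<T_{D_n+1}$. ∎

**Proof of Theorem 12.** Let $w^0\ne w_*$ be a point of the closed triangle $\{p,q,r\ge0\}$. By Lemma 6, it has a relatively open neighborhood $U$, carrying a solution of (1), such that
$$L_1=b\,\sup_Ur\,\sup_UA^{b-1}\qquad\text{and}\qquad L_2=b\,\sup_Ur\,\sup_UB^{b-1}$$
satisfy $L_1L_2<1$.

Let $s$ be a max state with window $\langle q,p\rangle\in U$. Suppose that a given child inherits a nonempty window in $U$. Then $f(s)\in\langle q,p\rangle$. Since $U$ is open, all the siblings of this child also fail low in some nonempty window $\langle u,p\rangle\in U$. These events increase with $u$. By Lemma 7, the expected number of such children is therefore at most $L_1$. For a min state, it is at most $L_2$.

Hence, almost surely, no infinite line has nonempty windows that eventually stay in $U$. Countably many such sets $U$ cover the triangle minus $w_*$. Along an infinite line of expanded states, the windows are nonempty and nested, so they converge. Their limit must be $w_*$.

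Let $\varepsilon>0$. The expanded states whose window is not contained in $(p_*-\varepsilon,1-p_*+\varepsilon)$ form a subtree with no infinite line. By König's lemma, this subtree is finite. Since $v_n(o)$ is the evaluation of the state expanded at iteration $n+1$, and this evaluation lies in the window of that state, we obtain
$$\liminf_n v_n(o)\ge p_*,\qquad \limsup_n v_n(o)\le1-p_*.$$

Conversely, suppose that for some rational $\beta<1-p_*$ we have $v_n(o)<\beta$ for all large $n$. The expanded tree contains an infinite line, and every sufficiently deep state $s$ on this line satisfies $\tau(s,(0,\beta))=\infty$. But $(0,\beta)\in\Omega$, so this has probability zero by Proposition 8. Hence $\limsup_n v_n(o)=1-p_*$. The lower limit is symmetric. ∎

**Proof of Corollary 13.** No terminal state is generated before a state of depth $d-1$ is expanded. Up to and including that expansion, both versions of the algorithm expand the same states as on the infinite tree. The first resolved states thus appear at iteration $T_{d-1}$.

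If terminal states are evaluated by $f$, the version without completion continues to follow the search on the infinite tree until the principal variation has length $d$. This happens after $T_d-1$ expansions. From then on, every iteration selects the same terminal state and changes no value. Theorem 11 gives both estimates. ∎
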